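# Two Stones Are Not Enough: A Tight log log Trade-off between Epochs and Memory in Non-Strongly Convex Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction methods minimize an average of $n$ smooth convex losses to accuracy $\mathcal O(1/n)$ in $\mathcal O(\log\log n)$ epochs. The double-snapshot method DAVIS was proposed to reach this accuracy in $\mathcal O(1)$ epochs. This paper proves that the goal is unattainable, even for least squares, unless the algorithm uses $\Omega(n^2)$ bits of memory. We make no oracle or span assumption: the algorithm reads the raw samples and may compute anything from them.

With $M$ bits of memory, every algorithm whose sampling order is independent of the data needs $\Omega(n\log\log(n^2/M))$ sample reads. For regression with $q$ outputs, every algorithm with fully adaptive random access needs $\Omega(n\log\log\min\{q,n^2/M\})$ reads. A sketched variant of SVRG matches the dependence on $n$, $M$ and the accuracy. The first bound extends to $\ell_1$-regularized logistic regression and to equality-constrained problems such as graph-guided fused Lasso.

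## 1. Introduction

Many learning tasks take the finite-sum composite form

$$\min_x\Big\{F(x)=\frac1n\sum_{i=1}^n f_i(x)+h(x)\Big\},\tag{1}$$

where the $f_i$ are convex and $L$-smooth, $h$ is convex, and some minimizer has norm at most $R$. The basic non-strongly convex (non-SC) example is least squares with $q\ge1$ outputs:

$$\min_{X\in\mathbb R^{d\times q}}\Big\{F(X)=\frac1{2n}\sum_{i=1}^n\|X^\top a_i-b_i\|^2\Big\}.\tag{2}$$

Since SVRG (Johnson & Zhang, 2013), the number of component gradients needed for an $\epsilon$-suboptimal point of (1) has moved steadily towards the lower bound $\Omega(n+\sqrt{nLR^2/\epsilon})$ of Woodworth & Srebro (2016). Katyusha (Allen-Zhu, 2018) attains the second term. The first term was reduced to $n\log n$ by Varag (Lan et al., 2019), and to $n\log\log n$ by VRADA (Song et al., 2020) and RECAPP (Carmon et al., 2022).

Liu et al. (2022) proposed DAVIS, which keeps two snapshots, and stated the rate $\mathcal O(LR^2/(nS^2))$ after $S$ epochs. This would remove the remaining factor. The gap is largest at $\epsilon=\Theta(LR^2/n)$, which Table 1 displays.

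Table 1. Sample accesses needed for accuracy $\Theta(LR^2/n)$. The parameter range of the last two rows is given in Corollary 3.7.

| Result | Setting | Bound |
|---|---|---|
| Varag | Problem (1) | $\mathcal O(n\log n)$ |
| VRADA, RECAPP | smooth convex finite sums | $\mathcal O(n\log\log n)$ |
| DAVIS (as stated; see Section 3.5) | Problem (1) | $\mathcal O(n)$ |
| Woodworth & Srebro (2016) | gradient and proximal oracles | $\Omega(n)$ |
| **This paper** | Problem (2), one output, $M$ bits, data-independent sampling | $\Theta(n\log\log(n^2/M))$ |
| **This paper** | Problem (2), many outputs, $M$ bits, adaptive sampling | $\Theta(n\log\log(n^2/M))$ |

**Motivations:** (**I**) A constant number of epochs for accuracy $1/n$ would mean that training costs no more than reading the data. **Can more snapshots, a better estimator or a better sampling scheme achieve this?**

(**II**) For the linear models on which these methods are run, oracle complexity cannot give the answer. A constant number of oracle calls reveals a whole component of (2), so an algorithm that remembers everything solves (2) exactly with $\mathcal O(n)$ calls. Variance reduction methods revisit the data because their working memory is small. **How many epochs are needed with a given amount of memory?**

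**Our Main Contributions:** We show that, until it approaches $LR^2/n$, the best error after $Sn$ reads with $M$ bits is

$$\frac{LR^2}{n}\Big(\frac{n^2}{M}\Big)^{2^{-\Theta(S)}}.$$

The lower bound (Theorem 3.5) is our main result. It holds for one output under any data-independent sampling order, and for several outputs under arbitrary adaptive access. The upper bound (Theorem 3.6) combines known tools.

In particular, the $\log\log n$ epochs of VRADA remain necessary with $n^{1.99}$ bits of memory and unlimited computation, and the rate stated for DAVIS cannot hold. To our knowledge, no superlinear lower bound at this accuracy has been published. Theorem 4.1 extends the bound to both models used in the experiments of Liu et al. (2022).

## 2. Related Work

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $F^*$ for the minimum of $F$. Logarithms are natural. We use the following problem class and model.

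**Assumption 2.1** (Bounded data)**.** In (2), $d\le n$, $\|a_i\|^2\le L$ and $\|b_i\|^2\le LR^2$ for all $i$, and some minimizer satisfies $\|X^*\|_F\le R$.

**Definition 2.2** ($M$-bit algorithm)**.** The algorithm has a state in $\{0,1\}^M$, initially fixed. It has free access to the problem parameters, the step counter and a random seed. In each step it chooses an index $i$ from its state, reads $(a_i,b_i)$ exactly, and computes a new state. Its output $\widehat X$ is a function of the final state. All these maps are arbitrary measurable functions. The algorithm is *oblivious* if the indices depend only on the seed and the counter. A general algorithm is called *adaptive*.

Full gradient passes, uniform sampling, random reshuffling and their mixtures are all oblivious. Adaptive algorithms include every method with read-only data, accessed a sample at a time, and $M$ bits of workspace.

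### 2.1. Oracle Lower Bounds

Woodworth & Srebro (2016), Lan & Zhou (2018) and Han et al. (2021) prove lower bounds for finite sums accessed through component oracles. Braverman et al. (2020) and Shamir (2026) treat quadratics accessed through matrix–vector products. These results do not apply to algorithms that see the samples.

### 2.2. Lower Bounds with Limited Memory

Dagan et al. (2019) show that one-pass regression needs quadratic memory. Sharan et al. (2019) show that, with subquadratic memory, estimating a vector to error $\epsilon$ takes $\Omega(d\log\log(1/\epsilon))$ *fresh* samples. A recent preprint obtains $\Omega(d\log(1/\epsilon))$ for exact measurements (OpenAI, 2026). In our setting samples may be revisited in any order.

Our proof borrows four ideas from complexity theory:

- extracting two rarely alternating index sets from an access sequence (Alon & Maass, 1988);
- taking a union bound over the access patterns of a branching program (Beame et al., 2001);
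- pointer chasing (Nisan & Wigderson, 1993);
- density-restoring partitions (Göös et al., 2017).

The new ingredients are the regression instance, its decomposition for every choice of index sets, and a volume argument for products of real matrices.

## 3. The Optimal Number of Epochs for Least Squares

In this section we construct the hard instance, state the lower bound, and give a matching algorithm. Proofs are in Appendix B.

### 3.1. Main Ideas

An SVRG epoch can reduce the error from $\Gamma LR^2/n$ to about $\sqrt\Gamma\,LR^2/n$. Our instance has one layer of variables for each step of this recursion. Layer $k$ of the minimizer is close to $W_kX^*_{k-1}$, where $W_k$ is a rescaled empirical correlation between two independent groups of Gaussian features. Since $W_k$ is pure sampling noise, every sample contributes to it.

Sampling noise also couples distant layers, which would destroy this chain. We cancel the distant couplings with *compensation samples*. These samples depend on all the others, but we show that they reveal nothing about a suitable part of each $W_k$.

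Finally, any run with $Sn$ reads alternates only $\mathcal O(S)$ times between some two large sets of samples. We hide parts of the odd matrices $W_k$ in one set and parts of the even ones in the other. The run then has too few alternations to evaluate the chain.

### 3.2. Layered Gaussian Samples with Compensation

Let $n=2N$, let $S\ge1$ be an integer, let $\Lambda\le n$, and let $1\le q\le4\Lambda^{1/8}$. Set

$$K=8S+1,\qquad \rho_k=\Lambda^{-2^{-k-3}},\qquad w_k=\rho_0/\rho_k\quad(0\le k\le K),\qquad \rho=\rho_K .$$

Thus $\rho_k^2=\rho_{k-1}$ and $w_k=\rho_kw_{k-1}$. Throughout the construction we assume

$$\rho\le e^{-C_0K^2}\tag{3}$$

for a sufficiently large absolute constant $C_0$. The layer dimensions are $d_0=q$ and $d_k=\lceil N\rho_k^2\rceil$ for $k\ge1$. Write $\bar d_k=d_0+\dots+d_k$.

Let $G=[G_0,\dots,G_K]\in\mathbb R^{N\times\bar d_K}$ have independent standard Gaussian entries, and let $E=G^\top G/N-I$, with blocks $E_{jk}$. Split $E=E^{\rm near}+E^{\rm far}$, where $E^{\rm near}$ consists of the blocks with $|j-k|\le1$.

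**Definition 3.1** (Compensated instance)**.** Let $Q\in\mathbb R^{N\times\bar d_K}$ have entries $Q_{ij}=\sqrt2\cos(\pi(i-\frac12)j/N)$, so that $Q^\top Q=NI$. If $\|E^{\rm far}\|\le1/2$, let $U$ be the upper triangular Cholesky factor with $U^\top U=I-E^{\rm far}$. Otherwise let $U=0$.

Stack $G$ on top of $QU$. The $i$-th row $(g_{i0},\dots,g_{iK})$ of the resulting matrix gives the sample

$$a_i=(w_1g_{i1},\dots,w_Kg_{iK}),\qquad b_i=-g_{i0}.$$

We write $X=(X_1;\dots;X_K)$ accordingly, and define

$$W_k=-\frac{E_{k,k-1}}{2\rho_k},\qquad \ell=\lceil4^{-K}N\rceil,\qquad \tau=16^{-K},\qquad \nu=e^{-14}\tau .$$

### 3.3. Lower Bound

#### 3.3.1. Core Lemmas

The first lemma shows that minimizing $F$ requires computing a matrix product.

**Lemma 3.2** (Properties of the instance)**.** *There is an event $\mathcal G$ of probability at least $1/2$ on which the following hold.*

*(a) Assumption 2.1 holds with $L=12KN\rho_0^2$ and $R^2=4K\,25^Kq$. Moreover, $F(X)-F^*\ge\frac14w_K^2\|X-X^*\|_F^2$ for all $X$.*

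*(b) $\|W_k\|\le5$ for all $k$, and $\|X_K^*-W_K\cdots W_1\|_F\le6\cdot25^K\rho\sqrt q$.*

*(c) Every submatrix formed by $\ell$ rows of $G$ has least singular value at least $2\tau\sqrt N$.*

The next lemma holds for every choice of index sets, with the same data distribution. This is what allows us to treat adaptive sampling.

**Lemma 3.3** (Hidden links)**.** *Fix disjoint sets $I_1,\dots,I_K\subset\{1,\dots,N\}$ of size $\ell$. There are a random variable $\Xi$ and standard Gaussian matrices $Z_k\in\mathbb R^{d_k\times d_{k-1}}$, all functions of $G$ and mutually independent, with the following properties.*

*(a) The samples in $I_k$ are functions of $(\Xi,Z_k)$. All samples outside $\bigcup_kI_k$, including the compensation samples, are functions of $\Xi$.*

*(b) $W_k=P_k+d_k^{-1/2}Z_kD_k$, where $P_k$ and the square matrix $D_k$ are functions of $\Xi$. On $\mathcal G$ we have $\sigma_{\min}(D_k)\ge\tau$.*

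The third lemma is a communication bound with exponentially small success probability.

**Lemma 3.4** (Chain of Gaussian matrices)**.** *Let $W_k=P_k+d_k^{-1/2}Z_kD_k$, with fixed $P_k,D_k$ satisfying $\sigma_{\min}(D_k)\ge\tau$ and independent standard Gaussian $Z_k$. Alice holds the odd $Z_k$ and Bob the even ones. They run a deterministic protocol of $K$ alternating messages, Bob speaking first. Each message takes at most $e^\mu$ values, where*

$$qd_K\log(5^{2K+1}\nu^{-K})\le\mu\le5^{-K}d_1^2/4.\tag{4}$$

*Then every function $\widehat Y\in\mathbb R^{d_K\times q}$ of the messages satisfies*

$$\mathbb P\Big(\max_k\|W_k\|\le5\ \text{ and }\ \|\widehat Y-W_K\cdots W_1\|_F<\tfrac12\nu^K\sqrt q\Big)\le2Ke^{-qd_1}.$$

#### 3.3.2. Main Result

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $n$ be even, $M\ge n$, $q\ge1$ and $L,R>0$. Put*

$$\Lambda=\begin{cases}n^2/M&\text{for oblivious algorithms},\\ \min\{n^2/M,\,q\}&\text{for adaptive algorithms}.\end{cases}$$

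*Suppose that $\Lambda\ge3$ and that the integer $S$ satisfies $1\le S\le c\log\log\Lambda$. Then there is a distribution on instances of (2), with $d=n$ and satisfying Assumption 2.1, on which every $M$-bit algorithm of the given type with at most $Sn$ reads has*

$$F(\widehat X)-F^*\ \ge\ \Lambda^{2^{-12S}}\,\frac{LR^2}{n}$$

*with probability at least $9/10$.*

**Remark 1.** Accuracy $\mathcal O(LR^2/n)$ therefore takes $\Omega(n\log\log\Lambda)$ reads. In particular, $\mathcal O(n)$ reads require $M=\Omega(n^2)$. For adaptive algorithms, this last conclusion needs only a sufficiently large constant number of outputs.

### 3.4. A Matching Algorithm

Algorithm 1 spends its memory on the first snapshot, which it obtains from a Frequent Directions sketch (Liberty, 2013). It then runs SVRG with a step size schedule of the kind used by Song et al. (2020) and Carmon et al. (2022).

**Algorithm 1** SVRG with a sketched first snapshot

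**Input:** sketch size $r$, epoch length $m$, number of epochs $J$.

1. Set $B=0\in\mathbb R^{r\times d}$. For $i=1,\dots,n$, subtract the $(r+1)$-th largest eigenvalue of $B^\top B+a_ia_i^\top$ (zero if $d\le r$) from each of its nonzero eigenvalues, and factor the result as the new $B^\top B$. Accumulate $\nabla F(0)$ during this pass.
2. Set $\widetilde X^0=-\big(B^\top B/n+(2L/r)I\big)^{-1}\nabla F(0)$.
3. For $s=1,\dots,J$:
   - Compute $\nabla F(\widetilde X^{s-1})$. Set $\eta_s=(r/m)^{2^{-s}}/(4L)$ and $V_0=0$.
   - For $t=0,\dots,m-1$, draw $i$ uniformly and set $V_{t+1}=V_t-\eta_s\big(a_ia_i^\top(V_t-\widetilde X^{s-1})+\nabla F(\widetilde X^{s-1})\big)$.
   - Set $\widetilde X^s=\frac1m\sum_{t<m}V_t$.

**Output:** $\widetilde X^J$.

**Theorem 3.6.** *Suppose that Assumption 2.1 holds, $r,q\le n\le m\le n^2$ and $J\le\log n$. Algorithm 1 is oblivious, makes $n+J(n+m)$ reads, and can be run with $\mathcal O((r+q)n\log^2n)$ bits so that*

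$$\mathbb E F(\widetilde X^J)-F^*\le\frac{5LR^2}{m}\Big(\frac mr\Big)^{2^{-J}}.$$

**Corollary 3.7** (Optimal trade-off)**.** *There is an absolute constant $C$ with the following property. Let $d=n$, $Cqn\log^2n\le M\le n^2/\log n$ and $3\le\Gamma\le(n^2/M)^{1/C}$. The least number of reads with which an oblivious $M$-bit algorithm guarantees expected error at most $\Gamma LR^2/n$ under Assumption 2.1 is*

$$\Theta\Big(n\log\frac{\log(n^2/M)}{\log\Gamma}\Big).$$

*The same holds for adaptive algorithms if $q\ge(n^2/M)^{1/4}$.*

### 3.5. Comparison with DAVIS

Theorem 3.6 of Liu et al. (2022) asserts expected error $\mathcal O(LR^2/n)$ after one epoch of $\mathcal O(n)$ reads. DAVIS is oblivious and stores a constant number of vectors.

On Problem (2), with the update rules in their equation (12), its inner step multiplies the running iterate by $I-\eta m^{-2}a_ia_i^\top$. It then adds an affine function of the snapshots with polynomially bounded coefficients. The rounding argument in the proof of our Theorem 3.6 therefore implements it with $\mathcal O(n\log^2n)$ bits, and the asserted rate contradicts Theorem 3.5.

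One gap in their proof is the passage from (20) and (21) to (22), where distances to the auxiliary iterates are replaced by distances to the snapshots. Theorem 3.5 shows that no change of estimator, momentum or step size can restore the rate, even with $n^{0.99}$ snapshots stored to polylogarithmic precision.

## 4. Logistic Regression and Equality-Constrained Problems

In this section we consider the structured problem

$$\min_{x,w}\big\{f(x)+\lambda\|w\|_1\ \text{ s.t. } Ax=w\big\},\tag{5}$$

where $f$ is an average of $n$ logistic losses with labels $\pm1$. The choice $A=I$ gives $\ell_1$-regularized logistic regression, and other choices give graph-guided fused Lasso. The algorithm knows $A$ and $\lambda$ at no cost.

For an optimal $x^*$, we measure the error by

$$\mathcal D(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle .$$

This quantity is at most the objective gap at $(x,Ax)$. It is also at most the criterion used for stochastic ADMM by Zheng & Kwok (2016) and Liu et al. (2022, Definition 4.2).

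**Theorem 4.1.** *Let $n$ be a multiple of $4$, $M\ge n$, $L>0$ and $\Lambda=n^2/(4M)\ge3$. Let the integer $S$ satisfy $1\le S\le\frac c2\log\log\Lambda$. There is $d\le n$ such that, for every $A$ with $d$ columns, there are $\lambda,R>0$ and a distribution on instances of (5) with the following properties. The losses are $L$-smooth, $\|x^*\|\le R$, and every oblivious $M$-bit algorithm with at most $Sn$ reads has*

$$\mathcal D(\widehat x)\ge\tfrac19\,\Lambda^{2^{-24S}}LR^2/n$$

*with probability at least $9/10$.*

**Remark 2.** Taking $\epsilon=LR^2/n$ shows that no oblivious algorithm with $o(n^2)$ bits has the complexity $\mathcal O(n+LR^2/\epsilon)$ announced for DAVIS-ADMM. The hard instances have small $\lambda$ and $R$, so that the logistic loss is nearly quadratic.

## 5. Conclusions

We determined the number of epochs needed to fit least squares to accuracy $\Theta(LR^2/n)$ as a function of memory. The $\log\log n$ initial epochs of variance reduction are necessary for all oblivious algorithms with polynomially subquadratic memory. With sufficiently many outputs, they are necessary for adaptive algorithms as well.

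Three questions remain open. Our proof does not cover adaptive sampling with a single output. It does not identify the constant in the exponent $2^{-\Theta(S)}$. It also does not establish the high-accuracy term $\sqrt{nLR^2/\epsilon}$ in this model.

## Appendix A: Preliminaries

**Property 1** (Davidson & Szarek, 2001)**.** *For $h\le N$, the singular values of an $N\times h$ standard Gaussian matrix lie within $2\sqrt h$ of $\sqrt N$, except with probability $2e^{-h/2}$. A standard Gaussian vector in $\mathbb R^h$ has norm at most $2\sqrt h$, except with probability $e^{-h/2}$.*

**Property 2.** *For a standard Gaussian $g\in\mathbb R^h$ and any fixed $v$, we have $\mathbb P(\|g+v\|\le t\sqrt h)\le(\sqrt e\,t)^h$.*

Indeed, the density is at most $(2\pi)^{-h/2}$, and the ball has volume at most $(2\pi e)^{h/2}t^h$.

**Property 3.** *Every subset of a Euclidean ball of radius $a$ in $\mathbb R^h$ contains a $\delta$-net of itself with at most $(1+2a/\delta)^h$ points.*

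The next lemma is a version of the argument of Alon & Maass (1988).

**Lemma A.1.** *Let $I,I'$ be disjoint nonempty finite sets. Suppose that, in a finite sequence, each element of $I$ occurs at most $a$ times and each element of $I'$ at most $b$ times, with $a+b\ge1$. Then one can keep at least a fraction $2^{-(a+b)}$ of each set so that the subsequence of kept elements splits into at most $a+b$ consecutive blocks, each contained in one of the two sets.*

*Proof.* If $ab=0$, keep everything. Otherwise, append once each element that does not occur. Take the shortest prefix that contains at least half of one of the sets, say $I$. Keep the elements of $I$ that occur in this prefix and the elements of $I'$ that do not. At least half of each set survives, and the prefix becomes one block. Apply induction to the rest of the sequence with $(a-1,b)$. □

We also record some consequences of (3), $n\ge\Lambda\ge\rho^{-16}$ and $q\le4\Lambda^{1/8}$. For $k\ge1$,

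$$q\le d_1/4,\qquad d_{k-1}\le d_k/2,\qquad \bar d_k\le2d_k\le4N\rho_k^2,\qquad d_1\ge N\rho_0\ge N\rho_0^2\ge n^{3/4}/2.\tag{6}$$

In particular, $\bar d_K<\ell$.

## Appendix B: Proofs for Section 3

We prove the three core lemmas, combine them into Theorem 3.5, and then analyze Algorithm 1. For an index set $I$, the notation $G[I]$ means the corresponding rows of $G$.

### Proof of Lemma 3.2

Put $\theta=\ell/N\ge4^{-K}$ and $t=\theta/30$. Fix a $(t\sqrt\theta/4)$-net of the unit sphere of $\mathbb R^{\bar d_K}$. By Property 3, (3) and (6), it can be chosen with $e^{\mathcal O(K)\bar d_K}\le2^\ell$ points. Let $\mathcal G$ be the event that:

1. for each $k\ge1$, the singular values of $[G_0,\dots,G_k]$ lie within $2\sqrt{\bar d_k}$ of $\sqrt N$;
2. $\|g_{ik}\|^2\le4d_k$ for all $i\le N$ and $k\ge1$, and each entry of $G_0$ has square at most $N\rho_0^2$;
3. $\|G[I]v\|\ge t\sqrt\ell$ for all $|I|=\ell$ and all net points $v$.

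By Property 1, the Gaussian tail bound and (6), the first two conditions fail with total probability at most $1/4$. By Property 2, the third fails with probability at most $(e/\theta)^\ell\,2^\ell(2t)^\ell\le2^{-\ell}\le1/4$. From now on we work on $\mathcal G$.

**Part (c).** Condition 1 gives $\|G\|\le2\sqrt N$. Passing from the net to the sphere, and using $K\ge9$,

$$\sigma_{\min}(G[I])\ge t\sqrt\ell/2\ge8^{-K}\sqrt N/60\ge2\tau\sqrt N .$$

**The Hessian.** By condition 1, the leading $\bar d_k\times\bar d_k$ block of $E$ has norm at most $8\rho_k+16\rho_k^2\le10\rho_k$. Hence $\|W_k\|\le5$, $\|E^{\rm near}\|\le30\rho$ and $\|E^{\rm far}\|\le40\rho\le1/2$.

The stacked matrix has Gram matrix $N(I+E)+N(I-E^{\rm far})$. With $Y=(I_q;w_1X_1;\dots;w_KX_K)$, this gives

$$F(X)=\tfrac14\operatorname{tr}\big(Y^\top(2I+E^{\rm near})Y\big).\tag{7}$$

Since $2I+E^{\rm near}\succeq I$ and $w_k\ge w_K$, the growth bound in (a) follows.

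**The minimizer.** Put $X_0^*=I_q$. The stationarity condition of (7) in layer $k$, divided by $2w_k$, reads

$$X_k^*=W_kX_{k-1}^*-\tfrac12E_{kk}X_k^*-\tfrac12\rho_{k+1}E_{k,k+1}X_{k+1}^*,$$

where the last term is absent for $k=K$. Let $\xi=\max_k\|X_k^*\|_F$. The last two terms have total Frobenius norm at most $10\rho\xi$. Unrolling the recursion gives

$$\|X_k^*-W_k\cdots W_1\|_F\le3\cdot5^K\rho\,\xi .$$

Thus $\xi\le5^K\sqrt q+3\cdot5^K\rho\xi$, and (3) gives $\xi\le2\cdot5^K\sqrt q$. This proves (b), and also $\|X^*\|_F\le R$.

**The samples.** Since $U$ is upper triangular, the first $\bar d_k$ entries of a row of $QU$ depend only on the first $\bar d_k$ entries of that row of $Q$. For $i>N$ we therefore have $\|g_{ik}\|^2\le2\bar d_k\|U\|^2\le6d_k$. Together with condition 2, this gives for every $i$

$$\|a_i\|^2\le6\sum_{k\ge1}w_k^2d_k\le12KN\rho_0^2=L,\qquad \|b_i\|^2\le qN\rho_0^2\le LR^2 .\qquad\square$$

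### Proof of Lemma 3.3

Call an entry of $G$ *outer* if it lies in none of the blocks $G_k[I_k]$, $1\le k\le K$. In $\mathbb R^{I_k}$, let $\Pi_k$ be the orthogonal projection onto the complement of the columns of all $G_j[I_k]$ with $j\notin\{k-1,k\}$. Since $\bar d_K<\ell$, there is almost surely a QR factorization

$$\Pi_kG_{k-1}[I_k]=O_kB_k$$

in which $O_k$ has $d_{k-1}$ orthonormal columns and $B_k$ is invertible. Both factors depend only on outer entries, and

$$O_k^\top G_{k-1}[I_k]=B_k,\qquad O_k^\top G_j[I_k]=0\quad\text{for }j\notin\{k-1,k\}.\tag{8}$$

Set $Z_k=G_k[I_k]^\top O_k$. Let $\Xi$ consist of the outer entries and the matrices $(I-O_kO_k^\top)G_k[I_k]$. Orthogonal components of a standard Gaussian matrix are independent. Hence, given $\Xi$, the $Z_k$ are independent standard Gaussian matrices. Moreover, $G_k[I_k]$ equals $O_kZ_k^\top$ plus a function of $\Xi$.

Fix $j<k$ and consider $NE_{kj}=G_k^\top G_j$. Only the rows in $I_k$ and $I_j$ can contribute terms that are not functions of $\Xi$ (take $I_0=\emptyset$). These terms are

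$$Z_kO_k^\top G_j[I_k]\qquad\text{and}\qquad G_k[I_j]^\top O_jZ_j^\top .$$

By (8), the second always vanishes. The first equals $Z_kB_k$ if $j=k-1$, and vanishes otherwise. Thus $E^{\rm far}$, and with it every compensation sample, is a function of $\Xi$. This proves (a).

It also proves the formula in (b), with $D_k=-\sqrt{d_k}\,B_k/(2\rho_kN)$. Finally, $\|B_kv\|$ is the distance from $G_{k-1}[I_k]v$ to a span of other columns of $G[I_k]$. It is therefore at least $\sigma_{\min}(G[I_k])\|v\|$. Lemma 3.2(c) and $d_k\ge N\rho_k^2$ give $\sigma_{\min}(D_k)\ge\tau$ on $\mathcal G$. □

### Proof of Lemma 3.4

For a matrix $Y$ with $q$ columns and a subspace $\mathcal V$, define

$$\operatorname{vol}_{\mathcal V}(Y)=\det(Y^\top\Pi_{\mathcal V^\perp}Y)^{1/2},$$

where $\Pi$ denotes orthogonal projection. This is the product of the distances from each column of $Y$ to the span of $\mathcal V$ and the preceding columns.

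A *test at level $k$* is a pair $(Y,\mathcal V')$, where $Y\in\mathbb R^{d_{k-1}\times q}$ and $\mathcal V'\subset\mathbb R^{d_k}$ has dimension at most $d_1/4$. The test is *$\mathcal V$-admissible* if $\operatorname{vol}_{\mathcal V}(Y)\ge\nu^{(k-1)q}$. It *fails* if $\operatorname{vol}_{\mathcal V'}(W_kY)<\nu^{kq}$. Put $\beta=e^{-qd_1}$.

**Lemma B.1** (One link)**.** *Given the restriction of $W_k$ to a fixed subspace $\mathcal V$, a fixed $\mathcal V$-admissible test fails with probability at most $\beta^2$.*

*Proof.* Write $\Pi_{(D_k\mathcal V)^\perp}D_kY=OB$, where $O$ has orthonormal columns and $B$ is $q\times q$. For every $v$,

$$\|Bv\|=\operatorname{dist}(D_kYv,D_k\mathcal V)\ge\tau\operatorname{dist}(Yv,\mathcal V).$$

Hence $|\det B|\ge\tau^q\nu^{(k-1)q}$.

The conditioning fixes $Z_k$ on $D_k\mathcal V$ and leaves $Z'=Z_kO$ standard Gaussian. Thus $W_kY=d_k^{-1/2}(P'+Z')B$ for a fixed matrix $P'$. Let $\delta_j\sqrt{d_k}$ be the distance from column $j$ of $P'+Z'$ to the span of $\mathcal V'$ and the preceding columns. Failure implies $\prod_j\delta_j<e^{-14q}$.

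Given the preceding columns, $\delta_j\sqrt{d_k}$ is the norm of a shifted standard Gaussian vector in dimension at least $d_k/2$. Property 2 gives $\mathbb P(\delta_j\le t)\le(3t)^{d_k/2}$. So $\zeta_j=(3\delta_j)^{-d_k/4}$ satisfies $\mathbb P(\zeta_j\ge u)\le u^{-2}$ conditionally, and its conditional mean is at most $2$.

Failure implies $\prod_j\zeta_j\ge e^{3qd_k}$. By Markov's inequality, this has probability at most $2^qe^{-3qd_k}\le\beta^2$. □

Let $\gamma$ be the Gaussian measure on the whole input of the player who holds $Z_k$. Call a set $\mathcal A$ of such inputs *$\mathcal V$-regular at level $k$* if every $\mathcal V$-admissible test fails with probability at most $\beta$ under $\gamma(\cdot\mid\mathcal A)$.

**Lemma B.2** (Regular pieces)**.** *Let $u>0$. Every measurable set $\mathcal A$ splits into a remainder of measure less than $e^{-u}$ and at most $e^{2u}$ pieces. Each piece is $\mathcal V$-regular at level $k$ for some $\mathcal V$ with $\dim\mathcal V\le u/d_1$.*

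*Proof.* Suppose that $\gamma(\mathcal A)\ge e^{-u}$. Consider sequences of $j\ge0$ tests with two properties:

- each test is admissible for the span of the columns of the matrices $Y$ in the earlier tests;
- the set $\mathcal A'\subset\mathcal A$ on which all $j$ tests fail has measure at least $\beta^je^{-u}$.

The empty sequence qualifies. The restriction of $W_k$ to the span of the earlier columns determines whether the earlier tests fail. Repeated use of Lemma B.1 therefore gives $\gamma(\mathcal A')\le\beta^{2j}$. Hence $\beta^j\ge e^{-u}$, which implies $jq\le u/d_1$ and $\gamma(\mathcal A')\ge e^{-2u}$.

Take a longest sequence, and let $\mathcal V$ be the span of all its columns. A $\mathcal V$-admissible test that failed on more than a fraction $\beta$ of $\mathcal A'$ would extend the sequence. So $\mathcal A'$ is $\mathcal V$-regular. Remove it from $\mathcal A$ and repeat. □

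**The augmented protocol.** The speaker in round $k$ holds $Z_{k-1}$ and $Z_{k+1}$, when these exist, but not $Z_k$. Put $Y_0=I_q$, $\mathcal V_0=\{0\}$ and $\delta=\frac125^{-K}\nu^K\sqrt q$. In round $k$ the speaker does the following.

1. Send the original message.
2. If $k\ge2$, abort when $\|W_{k-1}\|>5$ or the test $(Y_{k-2},\mathcal V_{k-1})$ fails. Otherwise $W_{k-1}Y_{k-2}$ lies in the set
$$\{Y:\ \|Y\|_F\le5^{k-1}\sqrt q,\ \operatorname{vol}_{\mathcal V_{k-1}}(Y)\ge\nu^{(k-1)q}\}.$$
Announce a nearest point $Y_{k-1}$ in a fixed $\delta$-net contained in this set.
3. If $k<K$, apply Lemma B.2 at level $k+1$, with $u_k=5^k\mu$, to the set of the speaker's inputs consistent with the transcript. Abort if the input lies in the remainder. Otherwise announce its piece, whose subspace is called $\mathcal V_k$. If $k=K$, let $\mathcal V_K$ be the column span of $\widehat Y$.

By Property 3 and (4), each net has at most $e^\mu$ points. By (4) and (6), $\dim\mathcal V_k\le d_1/4$ for all $k$. There are finitely many transcripts, and the inputs consistent with each one form a product set.

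**Remainders are rare.** The logarithm of the number of transcripts that reach step 3 of round $k$ is at most

$$2k\mu+2\sum_{j<k}u_j\le u_k-\mu .$$

Each has a remainder of measure less than $e^{-u_k}$. So this step aborts with probability at most $e^{-\mu}\le\beta$.

**Failed tests are rare.** Condition on a transcript that completes round $k-1$. The two inputs are then independent, and the holder of $Z_k$ has a Gaussian input conditioned on a $\mathcal V_{k-1}$-regular set. For $k=1$, regularity follows from Lemma B.1.

If round $k$ completes, then $(Y_{k-1},\mathcal V_k)$ is a $\mathcal V_{k-1}$-admissible test determined by the *other* player's input. Hence the probability that round $k$ completes and this test fails is at most $\beta$.

**Conclusion.** Exclude these events, whose total probability is at most $2K\beta$, and suppose that all $\|W_k\|\le5$. Then no abort occurs, and $\operatorname{vol}_{\mathcal V_K}(W_KY_{K-1})\ge\nu^{Kq}$. The AM–GM inequality, applied to the squared singular values, gives

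$$\|W_KY_{K-1}-\widehat Y\|_F\ge\|\Pi_{\mathcal V_K^\perp}W_KY_{K-1}\|_F\ge\nu^K\sqrt q .$$

The rounding errors satisfy

$$\|W_KY_{K-1}-W_K\cdots W_1\|_F\le\delta\sum_{j=1}^{K-1}5^{K-j}\le\tfrac12\nu^K\sqrt q .$$

The triangle inequality proves Lemma 3.4. □

### Proof of Theorem 3.5

**Parameters.** Since $M\ge n$, we have $\Lambda\le n$. Also $\log(1/\rho)\ge2^{-8S-4}e^{S/c}$, so (3) holds when $c$ is small enough.

We use one output in the oblivious case, and $\lceil3\Lambda^{1/8}\rceil\le q$ outputs in the adaptive case. Below, $q$ denotes the number used. Unused outputs receive zero labels, and the features are padded with zeros to dimension $n$. Rescaling features and labels gives any prescribed $L$ and $R$. It therefore suffices to treat Definition 3.1 conditioned on $\mathcal G$.

Put $\mu=n^2\Lambda^{-1/2}$. A state together with the step counter takes at most $2^M(Sn+1)\le e^{2M}\le e^\mu$ values. Condition (4) follows from (3), because

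$$qd_K\log(5^{2K+1}\nu^{-K})=\mathcal O(K^2)\,n^2\Lambda^{-7/8},\qquad d_1^2\ge n^2\Lambda^{-1/4}/4 .$$

Fix the seed of the algorithm. Until the last step, probabilities refer to the unconditioned matrix $G$.

**Layouts.** A *layout* is a pair of disjoint subsets of $\{1,\dots,N\}$ of sizes $(K+1)\ell/2$ and $(K-1)\ell/2$. Cut them, in increasing order, into sets $I_1,I_3,\dots$ and $I_2,I_4,\dots$ of size $\ell$. There are at most $3^N$ layouts. A run *fits* a layout if its reads from the two subsets form at most $K-1$ consecutive blocks, each within one subset.

Every run fits some layout. Indeed, a run makes at most $2SN$ reads, so at least $N/2$ Gaussian samples are read at most $4S$ times. Split them into two sets of size at least $N/5$, and apply Lemma A.1 with $a=b=4S$. The surviving sets have size at least $2^{1-K}N/5\ge K\ell$, and taking subsets creates no new blocks.

**Simulation.** Fix a layout and apply Lemma 3.3. Condition on a value of $\Xi$ for which all $\sigma_{\min}(D_k)\ge\tau$. Alice can reconstruct every sample outside the even sets $I_k$, and Bob every sample outside the odd ones.

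Starting with Bob, each player runs the algorithm until it ends or requests a sample that this player lacks. The player then sends the state and the counter. If the run has ended after $K$ messages, let $\widehat Y=\widehat X_K$. Otherwise let $\widehat Y=0$. Whenever the run fits the layout, it ends in time.

On $\mathcal G$, Lemma 3.2(b) and (3) give $\|X_K^*-W_K\cdots W_1\|_F\le\frac14\nu^K\sqrt q$. Define

$$\mathcal S=\mathcal G\cap\big\{\|\widehat X_K-X_K^*\|_F<\tfrac14\nu^K\sqrt q\big\}.$$

Applying Lemma 3.4 and integrating over $\Xi$ yields

$$\mathbb P(\mathcal S\text{ occurs and the run fits the layout})\le2Ke^{-qd_1}.$$

For an oblivious algorithm, one layout serves all inputs, so $\mathbb P(\mathcal S)\le2Ke^{-d_1}$. For an adaptive algorithm we have $qd_1\ge3N$, so $\mathbb P(\mathcal S)\le3^N\cdot2Ke^{-3N}$. Both bounds are below $1/20$. Hence $\mathbb P(\mathcal S\mid\mathcal G)\le1/10$.

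**The error.** On $\mathcal G\setminus\mathcal S$, Lemma 3.2(a) gives

$$F(\widehat X)-F^*\ge\frac{w_K^2\nu^{2K}q}{64}=\frac{\nu^{2K}}{1536K^2\,25^K\rho^2}\cdot\frac{LR^2}{n}\ge\frac1\rho\cdot\frac{LR^2}n .$$

The last step uses (3) and $\nu^K=e^{-\mathcal O(K^2)}$. Finally, $1/\rho=\Lambda^{2^{-8S-4}}\ge\Lambda^{2^{-12S}}$. Averaging over the seed completes the proof. □

### Proof of Theorem 3.6

Let $H_i=a_ia_i^\top$, $H=\frac1n\sum_iH_i$ and $\|e\|_H^2=\operatorname{tr}(e^\top He)$. Then $F(X)-F^*=\frac12\|X-X^*\|_H^2$.

**The first snapshot.** The $i$-th sketch update removes a matrix $\Delta_i\succeq0$ with $\|\Delta_i\|\le\operatorname{tr}(\Delta_i)/r$. Round $B$ to $\mathcal O(\log n)$ bits per entry after each update, so that the total perturbation $\mathcal E$ of $B^\top B$ has nuclear norm at most $L/2$. Then

$$nH-B^\top B=\sum_i\Delta_i-\mathcal E,\qquad \sum_i\operatorname{tr}\Delta_i\le nL+L/2 .$$

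Hence $\|H-B^\top B/n\|\le\alpha:=2L/r$. The matrix $P=B^\top B/n+\alpha I$ satisfies $P\succeq\alpha I$ and $0\preceq P-H\preceq2\alpha I$. Since $\widetilde X^0-X^*=-P^{-1}(P-H)X^*$,

$$\|\widetilde X^0-X^*\|_H^2\le4\alpha R^2=8LR^2/r .$$

**One epoch.** Put $e_t=V_t-X^*$ and $\widetilde e=\widetilde X^{s-1}-X^*$. The update direction is $H_ie_t-(H_i-H)\widetilde e$. It has mean $He_t$ and second moment at most $2L\|e_t\|_H^2+2L\|\widetilde e\|_H^2$. Since $\eta_s\le1/(2L)$,

$$\mathbb E\|e_{t+1}\|_F^2\le\mathbb E\|e_t\|_F^2-\eta_s\mathbb E\|e_t\|_H^2+2\eta_s^2L\,\mathbb E\|\widetilde e\|_H^2 .$$

Summing over $t$ and using convexity gives

$$\mathbb E\|\widetilde X^s-X^*\|_H^2\le\frac{R^2}{\eta_sm}+2\eta_sL\,\mathbb E\|\widetilde e\|_H^2 .$$

By induction, the right side is at most $(8LR^2/m)(m/r)^{2^{-s}}$.

**Precision.** Rescale so that $L=R=1$. The inner step is nonexpansive in $V_t$, and it is Lipschitz with an absolute constant in the snapshot and its stored gradient. Magnitudes and rounding errors therefore grow by at most a factor $n^{\mathcal O(1)}$ per epoch. With $\mathcal O(\log^2n)$ bits per entry, the output moves by at most $1/(10\sqrt m)$ in Frobenius norm. This raises the constant in the objective bound from $4$ to at most $5$. The algorithm stores $\mathcal O((r+q)d)$ numbers. □

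### Proof of Corollary 3.7

Let $\Lambda=n^2/M$ and $\Phi=\log(\log\Lambda/\log\Gamma)$, so that $\log C\le\Phi\le\log\log\Lambda$.

For the lower bound, apply Theorem 3.5 with $S=\lfloor c'\Phi\rfloor$, where $c'$ is small and $C$ is large. In both cases the expected error is at least

$$\tfrac9{10}\,\Lambda^{2^{-12S}/4}\,\frac{LR^2}n\ge\tfrac9{10}\,\Gamma^2\,\frac{LR^2}n>\Gamma\,\frac{LR^2}n .$$

For the upper bound, take $m=5n$ and $r=\Theta(M/(n\log^2n))$. Since $\Lambda\ge\max\{\log n,3^C\}$, we have $m/r\le\Lambda^4$. Now apply Theorem 3.6 with $J=\lceil\log_2(4e^\Phi)\rceil$. □

## Appendix C: Proof of Theorem 4.1

Take the unpadded oblivious instance from the proof of Theorem 3.5, with $n/2$ samples, one output, parameter $2S$, smoothness $L$ and radius $1$. Call its objective $F$ and its minimizer $u^*$, and put $\Delta=2\Lambda^{2^{-24S}}L/n$. These instances have uniformly bounded data, and they are uniformly strongly convex by Lemma 3.2(a). All limits below are therefore uniform over the instances.

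For $t>0$, replace each $(a_i,b_i)$ by the two logistic samples

$$\big((1+tb_i)a_i,\,+1\big)\qquad\text{and}\qquad\big((1-tb_i)a_i,\,-1\big).$$

Let $f_t$ be their average loss, and set $\lambda=t^2$. Since $\log(1+e^{-z})=\log2-z/2+z^2/8+\mathcal O(z^4)$, as $t\to0$ we have

$$t^{-2}\big(f_t(2tu)-\log2\big)\longrightarrow F(u)-F(0).$$

The convergence is uniform on bounded sets, and so is that of the gradients. The rescaled penalty $2t\|Au\|_1$ tends to zero in the same way.

By convexity, and strong convexity of $F$, the solution $x_t^*=2tu_t^*$ of (5) satisfies $u_t^*\to u^*$. Consequently $t^{-2}\mathcal D(2tu)\to F(u)-F^*$ uniformly on bounded sets.

Choose $t$ so small that the following hold:

- the losses are $L$-smooth and $\|x_t^*\|\le R:=3t$;
- $u_t^*$ lies inside the ellipsoid $\{u:F(u)-F^*<\Delta\}$;
- $t^{-2}\mathcal D(2tu)\ge\Delta/2$ on the boundary of this ellipsoid.

Since $\mathcal D$ is convex and vanishes at $x_t^*$, the last inequality also holds outside the ellipsoid.

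Each logistic sample is computed from one least-squares sample. An oblivious algorithm for (5) with $Sn$ reads thus gives one for $F$, with the same memory, $2S\cdot n/2$ reads and output $\widehat x/(2t)$. By Theorem 3.5, this output lies outside the ellipsoid with probability at least $9/10$. In that case

$$\mathcal D(\widehat x)\ge t^2\Delta/2=\tfrac19\,\Lambda^{2^{-24S}}LR^2/n .\qquad\square$$
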